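# THE $L_1$ DISTORTION MODEL FOR ARBITRARY RADIUS: LOWER PROBABILITY, MONOTONICITY AND EXTREME POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ distortion model is the ball around a probability measure for the distance $\sum_A|P(A)-Q(A)|$, where $A$ runs over the events of an $n$-element space. Montes, Miranda and Destercke computed its lower probability when the ball contains only strictly positive measures, and left open the case of larger radii and the study of the extreme points. We determine the lower probability for every centre and radius, by a method valid for all permutation-invariant norms. For the $L_1$ model, exact evaluation is #P-hard, while additive approximation takes polynomial time. The lower probability is 2-monotone for all centres and radii if and only if $n\le5$. For strictly positive balls, it is 2-monotone if and only if $n\le21$ and $n\notin\{12,16,18,20\}$. Finally, we characterise the extreme points and show that their maximal number is $(2+o(1))\,2^{(n-1)(n-2)}/(n-2)!$ as $n\to\infty$.

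**Keywords:** Distortion models, $L_1$ distance, lower probabilities, 2-monotonicity, extreme points.

## 1. Introduction and brief reminders

A distortion model replaces a probability measure by the set of all measures close to it. We use the framework of Montes, Miranda and Destercke [12], which has three ingredients:

- A probability measure $P_0$ on $\mathcal X=\{x_1,\dots,x_n\}$, $n\ge2$. Its mass function $p$ may have zeros.
- A distance $d$ on the set $\mathbb P(\mathcal X)$ of probability measures.
- A distortion parameter, or radius, $\delta>0$.

They determine the credal set $B_d^\delta(P_0)=\{P\in\mathbb P(\mathcal X)\mid d(P,P_0)\le\delta\}$. The lower prevision $\underline P_d(f)$ of a gamble $f:\mathcal X\to\mathbb R$ is the minimum of the expectation $P(f)$ over this set, and the lower probability of an event is the lower prevision of its indicator. A lower probability is *$k$-monotone* if, for all events $A_1,\dots,A_r$ with $r\le k$,

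$$\underline P\Big(\bigcup_{i=1}^rA_i\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}(-1)^{|I|+1}\underline P\Big(\bigcap_{i\in I}A_i\Big).$$

Our subject is the model $\underline P_{L_1}$ associated with

$$d_{L_1}(P,Q)=\sum_{A\subseteq\mathcal X}|P(A)-Q(A)|.$$

The sum runs over all events, not only over singletons. The main theorem on this model [12, Thm. 11] assumes that every singleton has positive lower probability, which amounts to

$$\delta<2^{n-1}\min_{x\in\mathcal X}p(x).\tag{1}$$

It states that, for $A\ne\emptyset,\mathcal X$,

$$\underline P_{L_1}(A)=P_0(A)-\frac{\delta}{\varphi(n,|A|)},\quad\text{where}\quad\varphi(n,k)=\sum_{l=0}^k\sum_{j=0}^{n-k}\binom kl\binom{n-k}j\Big|\frac lk-\frac j{n-k}\Big|.\tag{2}$$

Condition (1) is restrictive, since a single rare outcome limits the radius for all events. The lower probability beyond (1) is posed as an open problem in [12, App. B.3], and the form and maximal number of the extreme points in [12, Sec. 4.1]. Under (1), that paper also shows that 2-monotonicity holds for $n\le11$ and fails for $n=12$.

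Other distances are better understood. The total variation model was computed on events for every radius in [6], and De Bock [2] gives lower previsions for total variation and $\chi^2$ balls. Montes [11] studies the Euclidean and Kullback–Leibler models for small radii. We know of no later work that solves the two problems above.

We examine the following aspects of the $L_1$ model:

- Its lower probability for all $P_0$ and $\delta$ (Theorem 2), the exact range of validity of (2) (Proposition 3), and the cost of computing it (Proposition 4).
- The cardinalities for which it is 2-monotone on events, both without and with condition (1) (Theorems 5 and 7).
- Its extreme points and their asymptotic number (Proposition 8 and Theorem 9).

These are treated in Sections 2, 3 and 4, and Section 5 compares the results with the earlier ones. Proofs are gathered in Appendix A, and an auxiliary result on random matrices is in Appendix B.

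## 2. The $L_1$ model with an arbitrary distortion parameter

For $v\in\mathbb R^{\mathcal X}$ write $v(A)=\sum_{x\in A}v(x)$, and let $V=\{v\mid v(\mathcal X)=0\}$. A norm on $V$ is *symmetric* if it is invariant under permutations of $\mathcal X$. The $L_1$ distance is induced by the symmetric norm $\|v\|_{L_1}=\sum_A|v(A)|$.

### 2.1. Distortion models based on a symmetric norm

Fix a partition $C_1,\dots,C_r$ of $\mathcal X$ and a probability vector $q=(q_1,\dots,q_r)$. We look for the cheapest way of modifying $P_0$ so that each $C_i$ has probability $q_i$.

The map $\theta\mapsto\sum_{x\in C_i}\max\{-p(x),\theta\}$ is an increasing bijection from $[-\max_{C_i}p,\infty)$ onto $[-P_0(C_i),\infty)$. Let $\theta_i$ be the point where it equals $q_i-P_0(C_i)$, and define

$$w_q(x)=\max\{-p(x),\theta_i\}\qquad(x\in C_i).$$

Thus the change is shared equally within each block, except that no outcome loses more mass than it has.

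For an event $A\ne\emptyset,\mathcal X$ we write $k=|A|$, $m=n-k$ and $\Lambda_A=\max_{x\in A}p(x)$. For $\lambda\in[0,\Lambda_A]$ we put

$$\mu_\lambda(x)=\min\{p(x),\lambda\}\quad(x\in A),\qquad v_\lambda(x)=\begin{cases}-\mu_\lambda(x)&\text{if }x\in A,\\ \mu_\lambda(A)/m&\text{if }x\notin A.\end{cases}$$

**Theorem 1.** *Let $d(P,Q)=\|P-Q\|$ for a symmetric norm on $V$, and let $P_0$ and $\delta>0$ be arbitrary.*

*(a) The probability measure $P_0+w_q$ minimises $d(P,P_0)$ subject to $P(C_i)=q_i$ for all $i$. Hence, if $f$ takes the value $c_i$ on $C_i$,*

$$\underline P_d(f)=\min\Big\{\sum_{i=1}^rc_iq_i\ \Big|\ q\text{ a probability vector},\ \|w_q\|\le\delta\Big\}.$$

*(b) For $A\ne\emptyset,\mathcal X$, the function $D_A(\lambda)=\|v_\lambda\|$ is continuous and strictly increasing on $[0,\Lambda_A]$, and*

$$\underline P_d(A)=\sum_{x\in A}\max\{0,p(x)-\lambda_A\},\quad\text{where}\quad\lambda_A=D_A^{-1}\big(\min\{\delta,D_A(\Lambda_A)\}\big).\tag{3}$$

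*The minimum is attained at $P_0+v_{\lambda_A}$.*

The proof uses the classical transfer argument of majorisation theory [10], and solutions of this shape are known in optimisation as water-filling. For the Euclidean model of [11], for instance, (3) holds for every radius with $D_A(\lambda)^2=\sum_{x\in A}\mu_\lambda(x)^2+\mu_\lambda(A)^2/m$.

### 2.2. Lower probability of the $L_1$ model

We can now remove assumption (1) from [12, Thm. 11].

**Theorem 2.** *For every $P_0$, every $\delta>0$ and every $A\ne\emptyset,\mathcal X$, the value $\underline P_{L_1}(A)$ is given by (3), with the piecewise affine function*

$$D_A(\lambda)=\sum_{C\subseteq A}\sum_{j=0}^m\binom mj\Big|\frac jm\,\mu_\lambda(A)-\mu_\lambda(C)\Big|.\tag{4}$$

*If $|A|\in\{1,n-1\}$, this reduces to $\underline P_{L_1}(A)=\max\{0,P_0(A)-2^{1-n}\delta\}$. The lower probability vanishes on all $A\ne\mathcal X$ if and only if $\delta\ge2^{n-1}(1-\min_xp(x))$.*

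**Example 1.** Take $P_0=(0.15,0.2,0.3,0.35)$ and $\delta=2.1$, as in [12, Ex. 9], and let $A=\{x_1,x_2\}$. Equation (4) gives $D_A(\lambda)=12\lambda$ on $[0,0.15]$ and $D_A(\lambda)=8\lambda+0.6$ on $[0.15,0.2]$. Hence $\lambda_A=0.1875$ and $\underline P_{L_1}(A)=0.0125$, whereas (2) would give $0$. ♦

The next result decides, event by event, when the simpler formula (2) remains correct.

**Proposition 3.** *Let $P_0$ and $\delta>0$ be arbitrary, let $A\ne\emptyset,\mathcal X$, and put $t=\delta/\varphi(n,k)$. Then $\underline P_{L_1}(A)\ge P_0(A)-t$. Equality holds if and only if $t\le P_0(A)$ and the level $\lambda$ with $\mu_\lambda(A)=t$ satisfies*

$$\mu_\lambda(C)\ge\frac tm\Big\lfloor\frac{m|C|}k\Big\rfloor\qquad\forall C\subseteq A.\tag{5}$$

*In particular, the condition $\delta\le k\,\varphi(n,k)\min_{x\in A}p(x)$ is sufficient for equality, and it is also necessary when $\gcd(n,k)>1$.*

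### 2.3. Computing the $L_1$ model

The sum in (4) has exponentially many terms. Under the usual complexity assumptions, no exact formula can be evaluated in polynomial time.

**Proposition 4.** *Suppose that the input consists of an event $A$ and rational $P_0$ and $\delta$, written in binary.*

*(a) Deciding whether $\underline P_{L_1}(A)=0$ is #P-hard under polynomial-time Turing reductions, even for strictly positive $P_0$ and $|A^c|=2$.*

*(b) $\underline P_{L_1}(A)$ can be computed with additive error at most $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

Part (a) rests on a hardness theorem of Gopalan, Nisan and Roughgarden [5].

## 3. Monotonicity of the $L_1$ model

In this section $\underline P_{L_1}$ is considered on events only.

### 3.1. Arbitrary distortion parameters

Theorem 2 allows us to study 2-monotonicity without condition (1).

**Theorem 5.** *The lower probability $\underline P_{L_1}$ is 2-monotone for all $P_0$ and all $\delta>0$ if and only if $n\le5$. For every $n\ge6$ there is a counterexample with strictly positive $P_0$.*

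Thus the 2-monotonicity established in [12, Prop. 13] for $n\le11$ depends on the radius being small once $n\ge6$.

### 3.2. Strictly positive lower probabilities

Under (1), the question depends only on $\varphi$. It is convenient to reduce the double sum in (2) to a single one, by a telescoping argument of the kind used by de Moivre for mean absolute deviations (see [4]).

**Lemma 6.** *For $1\le k\le n-1$,*

$$\varphi(n,k)=2\sum_{r=1}^{n-1}\binom{k-1}{\lfloor rk/n\rfloor}\binom{n-k-1}{r-1-\lfloor rk/n\rfloor}.\tag{6}$$

**Theorem 7.** *Assume that $P_0$ and $\delta>0$ satisfy (1).*

*(a) $\underline P_{L_1}$ is 2-monotone if and only if $n\le11$ or $n\in\{13,14,15,17,19,21\}$.*

*(b) $\underline P_{L_1}$ is 3-monotone if and only if $n\le4$.*

The discussion in [12, Sec. 4.1] suggests, from the case $n=12$, that 2-monotonicity fails for all $n\ge12$. Part (a) shows that there are exactly six exceptions. Part (b) extends the counterexample for $n=5$ in [12, Ex. 5] to all larger cardinalities.

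## 4. Extreme points of the $L_1$ model

### 4.1. Characterisation

For $P\in\mathbb P(\mathcal X)$, let $W_P$ be the space of all $w\in V$ such that

- $w(B)=0$ for every event $B$ with $P(B)=P_0(B)$, and
- $w(x)=0$ for every $x$ with $P(\{x\})=0$.

Define also the linear form $\ell_P(w)=\sum_B\operatorname{sgn}\big(P(B)-P_0(B)\big)\,w(B)$.

**Definition 1.** *A non-zero $v\in V$ is* rigid *if every $w\in V$ that vanishes on all events $B$ with $v(B)=0$ is a multiple of $v$. We denote by $R_n$ the number of rigid vectors with $\|v\|_{L_1}=1$.*

**Proposition 8.** *For arbitrary $P_0$ and $\delta>0$, a measure $P\in B^\delta_{d_{L_1}}(P_0)$ is an extreme point if and only if either $P$ is concentrated on one outcome, or $d_{L_1}(P,P_0)=\delta$ and $\ell_P$ is injective on $W_P$.*

*Under (1), the extreme points are the $R_n$ measures $P_0+\delta v/\|v\|_{L_1}$ with $v$ rigid, and for every gamble $f$,*

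$$\underline P_{L_1}(f)=P_0(f)-\delta\max_{v\text{ rigid}}\frac{\sum_xv(x)f(x)}{\|v\|_{L_1}}.\tag{7}$$

The second part is an instance of the standard duality between zonotopes and hyperplane arrangements [16, Lecture 7]. The hyperplanes $v(B)=0$ in $V$ form the resonance arrangement [3, 9], and the rigid vectors span its rays.

**Example 2.** For $n=4$, the rigid vectors are the positive multiples of the permutations of $(1,-1,0,0)$ and $(1,1,-1,-1)$, whose norms are $8$ and $12$. Hence $R_4=18$. If (1) holds and $f_1\ge f_2\ge f_3\ge f_4$ are the values of $f$, then

$$\underline P_{L_1}(f)=P_0(f)-\delta\max\Big\{\frac{f_1-f_4}8,\ \frac{f_1+f_2-f_3-f_4}{12}\Big\}.$$

For uniform $P_0$, $\delta=1$ and $f=(4,3,2,1)$ this equals $51/24$. The Choquet integral computed in [12, Ex. 4] is $50/24$. ♦

### 4.2. Number of extreme points

**Theorem 9.** *Let $E_n$ be the maximal number of extreme points of $B^\delta_{d_{L_1}}(P_0)$ over all $P_0$ and $\delta>0$. Then*

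$$R_n\le E_n\le2\binom{2^{n-1}+n-1}{n-2},$$

*and, as $n\to\infty$, both $R_n$ and $E_n$ are equal to*

$$(2+o(1))\,\frac{2^{(n-1)(n-2)}}{(n-2)!}.$$

The lower bound uses the fact that a random hyperplane spanned by vertices of the cube usually contains no further vertex. Counting through such random spans is an idea from the enumeration of threshold functions [8, 17], based on work of Odlyzko [14].

## 5. Comparative analysis and conclusions

Table 1 compares our results with those of [12].

| Feature of the $L_1$ model | In [12] | Here |
|---|---|---|
| Lower probability | Under (1) | All $P_0$ and $\delta$ (Thm. 2) |
| 2-monotone for all $P_0,\delta$ | Not studied | Iff $n\le5$ (Thm. 5) |
| 2-monotone under (1) | Decided for $n\le12$ | Decided for all $n$ (Thm. 7) |
| Form of the extreme points | Open | Prop. 8 |
| Maximal number of extreme points | Open | Asymptotically exact (Thm. 9) |

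TABLE 1. Earlier and present results on the $L_1$ model.

The other models compared in [12, Table 4] have at most $n!$ extreme points, while the $L_1$ model has $2^{n^2-O(n\log n)}$ under (1). Enumerating them is therefore impractical. For events it is also unnecessary, because Theorem 2 reduces the problem to one monotone equation in one unknown.

We have not obtained a closed formula for $R_n$, nor the exact value of $E_n$ for general $n$. Another natural question is whether the neighbourhoods of imprecise probability models admit a reduction like that of Theorem 1.

## Appendix A. Proofs

**Proof of Theorem 1.** (a) Let $K$ be the set of vectors $v$ with $v\ge-p$ and $v(C_i)=q_i-P_0(C_i)$ for all $i$. These are exactly the differences $P-P_0$ with $P(C_i)=q_i$, so $K$ is a non-empty compact subset of $V$. Among the minimisers of $\|\cdot\|$ on $K$, choose $v$ with the least value of $\sum_xv(x)^2$.

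Suppose that $x,y$ lie in the same block, with $v(x)>v(y)$ and $v(x)>-p(x)$. Decrease $v(x)$ and increase $v(y)$ by the same small amount. The new vector lies in $K$. It is a convex combination of $v$ and the vector obtained by exchanging the coordinates $x$ and $y$, so its norm is at most $\|v\|$. Its sum of squares is strictly smaller, a contradiction.

Put $\theta=\min_{C_i}v$. We have shown that each $x\in C_i$ satisfies $v(x)=\theta$ or $v(x)=-p(x)$. Since $v(x)$ is at least both numbers, $v(x)=\max\{-p(x),\theta\}$. Also $\theta\ge-\max_{C_i}p$, so $\theta=\theta_i$. Hence $v=w_q$. The formula for $\underline P_d(f)$ follows because $P(f)$ depends only on the numbers $P(C_i)$.

(b) For $t\in[0,P_0(A)]$ define

$$G_A(t)=\min\{d(P,P_0)\mid P\in\mathbb P(\mathcal X),\ P(A)=P_0(A)-t\}.$$

Taking mixtures of minimisers shows that $G_A$ is convex. It vanishes only at $0$, so it is strictly increasing.

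The map $\lambda\mapsto\mu_\lambda(A)$ is an increasing bijection from $[0,\Lambda_A]$ onto $[0,P_0(A)]$. Part (a), applied to the partition $\{A,A^c\}$, gives

$$G_A(\mu_\lambda(A))=\|v_\lambda\|=D_A(\lambda).$$

So $D_A$ is strictly increasing, and it is continuous because $v_\lambda$ is. Finally, $P_0(A)-\underline P_d(A)$ is the largest $t\in[0,P_0(A)]$ with $G_A(t)\le\delta$, which is $\mu_{\lambda_A}(A)$. This is (3). □

In the remaining proofs, $\|\cdot\|$, $\underline P$ and $G_A$ refer to the $L_1$ model. We write

$$\gamma=2^{1-n}\delta,\qquad\tau(A)=P_0(A)-\underline P(A).$$

Every $v\in V$ satisfies

$$2^{n-1}\max_x|v(x)|\le\|v\|\le2^{n-1}\sum_x\max\{v(x),0\}.\tag{8}$$

For the first inequality, sum $|v(x)|\le|v(B)|+|v(B\cup\{x\})|$ over all $B\not\ni x$. For the second, note that $v$ is $\sum_x\max\{v(x),0\}$ times a convex combination of vectors $I_{\{y\}}-I_{\{z\}}$ with $y\ne z$, each of norm $2^{n-1}$.

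**Proof of Theorem 2.** If $B\cap A=C$ and $|B\setminus A|=j$, then $v_\lambda(B)=\frac jm\mu_\lambda(A)-\mu_\lambda(C)$. There are $\binom mj$ such events $B$. This proves (4), and Theorem 1(b) applies.

By (8), $G_A(t)\le2^{n-1}t$ for every $A\ne\emptyset,\mathcal X$. Equality holds if $k=1$ or $m=1$, because then one coordinate of $v_\lambda$ has absolute value $\mu_\lambda(A)$. This gives the formula for $|A|\in\{1,n-1\}$. The last assertion follows from the case $|A|=n-1$ and the monotonicity of $\underline P$. □

**Proof of Proposition 3.** Let $s=\mu_\lambda(A)$. The average of $\mu_\lambda(C)$ over the $l$-element subsets of $A$ is $ls/k$. Hence (4) gives

$$G_A(s)\ge\sum_{C\subseteq A}\sum_{j=0}^m\binom mj\operatorname{sgn}\Big(\frac jm-\frac{|C|}k\Big)\Big(\frac{js}m-\mu_\lambda(C)\Big)=s\,\varphi(n,k).\tag{9}$$

It follows that $\tau(A)\le t$, with equality if and only if $t\le P_0(A)$ and (9) is an equality at $s=t$.

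Comparing term by term, equality in (9) at $s=t$ means that

- $\mu_\lambda(C)\ge jt/m$ whenever $j/m\le|C|/k$, and
- $\mu_\lambda(C)\le jt/m$ whenever $j/m\ge|C|/k$.

Replacing $(C,j)$ by $(A\setminus C,m-j)$ exchanges these two conditions, and the first one is (5).

If $t\le k\min_Ap$, then $\mu_\lambda$ is constantly $t/k$, and (5) holds. Conversely, suppose that (5) holds and $\gcd(n,k)>1$. Then $l=k/\gcd(n,k)$ satisfies $0<l<k$, and $ml/k$ is an integer. Every $l$-element subset of $A$ has $\mu_\lambda$-mass at least the average $lt/k$, so all these masses are equal. Thus $\mu_\lambda$ is constant, and $t/k\le\min_Ap$. □

**Proof of Proposition 4.** (a) By [5, Lemma 4.4], it is #P-hard to compute

$$K(z)=\sum_{\sigma\in\{-1,1\}^k}\Big|\sum_{i=1}^k\sigma_iz_i\Big|$$

for an integer vector $z$. By changing signs and deleting zeros, we may assume that all $z_i$ are positive. Let $Z=\sum_iz_i$, $n=k+2$, $A=\{x_1,\dots,x_k\}$ and

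$$P_0=\Big(\frac{z_1}{2Z},\dots,\frac{z_k}{2Z},\frac14,\frac14\Big).$$

Equation (4) gives

$$D_A(\Lambda_A)=\sum_{C\subseteq A}\Big(\frac12+\Big|\frac12-2P_0(C)\Big|\Big)=2^{k-1}+\frac{K(z)}{2Z}.$$

By Theorem 2, $\underline P(A)=0$ exactly when $\delta$ is at least this number. Since $K(z)$ is an integer in $[0,2^kZ]$, binary search on $\delta$ determines it with polynomially many queries.

(b) We may assume that $A\ne\emptyset,\mathcal X$ and that $1/\varepsilon$ is an integer. By (8), $G_A(t)\ge2^{n-1}t/n$. Since $G_A$ is convex and $G_A(0)=0$, all its slopes are at least $2^{n-1}/n$.

Given $t$, the level $\lambda$ with $\mu_\lambda(A)=t$ is found by sorting the values of $p$. Round each $\mu_\lambda(x)$ down to a multiple of $\eta=\varepsilon/(4n^2)$. The rounded masses of the subsets $C\subseteq A$ take at most $1+1/\eta$ values, whose multiplicities are obtained by $k$ convolutions. Using these masses in place of $\mu_\lambda(C)$ in (4), and keeping the terms $jt/m$, we compute in polynomial time a number $\widetilde G(t)$ with

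$$|\widetilde G(t)-G_A(t)|\le2^nn\eta=\frac{2^{n-1}}n\cdot\frac\varepsilon2.$$

By the bound on the slopes, $\widetilde G(t)\le\delta$ when $t\le\tau(A)-\varepsilon/2$, and $\widetilde G(t)>\delta$ when $t>\tau(A)+\varepsilon/2$. Also $\widetilde G(0)=0$. So the largest multiple $t$ of $\varepsilon/2$ in $[0,P_0(A)]$ with $\widetilde G(t)\le\delta$ is within $\varepsilon$ of $\tau(A)$. □

**Proof of Theorem 5.** *The case $n\le5$.* By the usual local criterion for supermodularity, it suffices to prove, for every event $S$ and distinct $b,c\notin S$, that

$$\underline P(S\cup\{b\})+\underline P(S\cup\{c\})\le\underline P(S)+\underline P(S\cup\{b,c\}).$$

This holds for any lower envelope of probabilities when $S=\emptyset$ or $S\cup\{b,c\}=\mathcal X$, which settles $n\le3$. It follows from monotonicity when one of the terms on the left is zero.

We may therefore assume that $1\le|S|\le n-3$ and that both terms on the left are positive. We must show that

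$$\tau(S\cup\{b\})+\tau(S\cup\{c\})\ge\tau(S)+\tau(S\cup\{b,c\}).\tag{10}$$

Since $G_A(t)\le2^{n-1}t$, both terms on the left of (10) are at least $\gamma$. By Theorem 2, $\tau\le\gamma$ on events of size $1$ or $n-1$. This settles $n=4$.

Let $n=5$. Write $\pi(A)=P_0(A)-\Lambda_A$ and $t=\mu_\lambda(A)$. If $|A|=2$, the smaller coordinate of $\mu_\lambda$ is $s=\min\{\pi(A),t/2\}$, and (4) gives

$$G_A(t)=8t+2\big(3t-3s+|t-3s|\big)=\max\{12t,\ 16t-12\pi(A)\}.$$

If $|A|=3$, it gives

$$G_A(t)=10t+2\sum_{x\in A}|t-2\mu_\lambda(x)|=\max\{12t,\ 8t+8\lambda\}=\max\{12t,\ 16t-8\pi(A)\}.$$

The last step uses that $\lambda\ge t-\pi(A)$, with equality when $\lambda>t/2$. Since $\delta=16\gamma$, in both cases $\tau(A)=\min\{P_0(A),\gamma+h(A)\}$, where

$$h(A)=\begin{cases}\min\{\gamma/3,\ 3\pi(A)/4\}&\text{if }|A|=2,\\ \min\{\gamma/3,\ \pi(A)/2\}&\text{if }|A|=3.\end{cases}$$

The left side of (10) is thus $2\gamma+h(S\cup\{b\})+h(S\cup\{c\})$. There are three cases.

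1. Suppose that $|S|=2$. Since $\pi$ is monotone under inclusion, the two $h$-terms add up to at least $2\min\{\gamma/3,\pi(S)/2\}\ge h(S)$. The right side of (10) is at most $2\gamma+h(S)$.
2. Suppose that $S=\{a\}$ and $p(a)\le2\gamma/3$. The right side is at most $2\gamma/3+4\gamma/3=2\gamma$.
3. Suppose that $S=\{a\}$ and $p(a)>2\gamma/3$. Then $h(\{a,b\})=\min\{\gamma/3,3p(b)/4\}$, and similarly for $c$. Their sum is at least $\min\{\gamma/3,3(p(b)+p(c))/4\}\ge h(\{a,b,c\})$. The right side is at most $2\gamma+h(\{a,b,c\})$.

So (10) always holds.

*The case $n\ge6$.* Let $p(x_1)=p(x_2)=1/2$. If $A\supseteq\{x_1,x_2\}$ and $|A^c|=m\ge1$, then (4) gives $G_A(t)=2^{n-m-2}\varphi(m+2,2)\,t$. Hence

$$\underline P(A)=\max\Big\{0,\ 1-\frac{2^{m+1}\gamma}{\varphi(m+2,2)}\Big\}.\tag{11}$$

For $m=2,3,4$ we have $\varphi(m+2,2)=6,12,22$. With $\gamma=1/2$, the values in (11) are $1/3$, $1/3$ and $3/11$. Taking $A=\{x_3,x_4,x_5\}^c$ and $B=\{x_3,x_4,x_6\}^c$, we obtain

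$$\underline P(A\cup B)+\underline P(A\cap B)=\frac13+\frac3{11}<\frac23=\underline P(A)+\underline P(B).$$

Finally, if $d_{L_1}(P_0',P_0)\le\eta<\delta$, the ball of radius $\delta$ around $P_0'$ lies between the balls of radii $\delta-\eta$ and $\delta+\eta$ around $P_0$. Since (11) is continuous in the radius, the strict inequality persists for strictly positive $P_0'$ close to $P_0$. □

**Proof of Lemma 6.** Let $m=n-k$ and group the terms of $\varphi(n,k)$ according to $r=l+j$. The groups $r=0$ and $r=n$ contribute zero. Fix $r$ and put $H(l)=\binom{k-1}l\binom{m-1}{r-1-l}$, with binomial coefficients equal to zero outside their range. For $j=r-l$, Pascal's rule gives

$$\binom kl\binom mj\Big(\frac jm-\frac lk\Big)=\binom kl\binom{m-1}{j-1}-\binom{k-1}{l-1}\binom mj=H(l)-H(l-1).$$

The left side is non-negative for $l\le rk/n$ and non-positive otherwise. Since $H(-1)=H(k)=0$, the absolute values add up to $2H(\lfloor rk/n\rfloor)$. □

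**Proof of Theorem 7.** Put $g_n(k)=2^{n-1}/\varphi(n,k)$ for $0<k<n$, and $g_n(0)=g_n(n)=0$. Under (1),

$$\underline P(A)=P_0(A)-\gamma\,g_n(|A|)\qquad\forall A\subseteq\mathcal X.$$

We have $g_n(1)=1$ and $g_n(k)=g_n(n-k)$. Let $S_k$ and $T_m$ be independent averages of $k$ and $m$ independent uniform signs. The definition of $\varphi$ says that

$$1/g_n(k)=E|S_k-T_{n-k}|\qquad(0<k<n).\tag{12}$$

(a) By the local criterion, $\underline P$ is 2-monotone if and only if the sequence $g_n$ is concave. The case $n\le11$ is [12, Prop. 13]. All values of $\varphi$ below are exact evaluations of (6). For instance,

$$\varphi(13,5)=2(1+7+28+84+140+210+210+140+84+28+7+1)=1880.$$

*Step 1: $n\in\{13,14,15,17,19,21\}$.* By symmetry, it suffices that the increments $g_n(k)-g_n(k-1)$ be non-negative and non-increasing for $1\le k\le\lfloor n/2\rfloor$. The first increment is $1$. Tables 2 and 3 show that the condition holds.

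| $n\backslash k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| 13 | 2552 | 2200 | 1996 | 1880 | 1848 | | | | |
| 14 | 5020 | 4352 | 3892 | 3692 | 3532 | 3432 | | | |
| 15 | 10040 | 8584 | 7748 | 7144 | 6916 | 6864 | | | |
| 17 | 39632 | 34116 | 30368 | 28076 | 26824 | 25960 | 25740 | | |
| 19 | 156812 | 135320 | 119504 | 110296 | 104376 | 99972 | 97764 | 97240 | |
| 21 | 621528 | 536184 | 472140 | 434112 | 407064 | 386624 | 377996 | 370528 | 369512 |

TABLE 2. Values of $\varphi(n,k)$.

| $n\backslash k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| 13 | .605 | .257 | .190 | .127 | .038 | | | | |
| 14 | .632 | .250 | .222 | .114 | .101 | .068 | | | |
| 15 | .632 | .277 | .206 | .179 | .076 | .018 | | | |
| 17 | .654 | .267 | .237 | .176 | .109 | .081 | .022 | | |
| 19 | .672 | .266 | .256 | .183 | .135 | .111 | .059 | .014 | |
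| 21 | .687 | .269 | .265 | .195 | .160 | .136 | .062 | .056 | .008 |

TABLE 3. The increments $g_n(k)-g_n(k-1)$, with error less than $0.001$.

*Step 2: $n\in\{12,16,18,20\}$.* For $(n,k)=(12,5)$, $(16,7)$ and $(18,7)$, the values of $\varphi(n,\cdot)$ at $k-1,k,k+1$ are, respectively,

$$(998,964,924),\qquad(13540,13220,12870),\qquad(52188,50924,49600).$$

Each triple $(a,b,c)$ has $a+c<2b$. Thus $1/a+1/c\ge4/(a+c)>2/b$, and concavity fails.

For $n=20$, the values at $k=2,3,4$ are $310764$, $269548$ and $236070$. They give $g_{20}(2)+g_{20}(4)>3.9>2g_{20}(3)$.

*Step 3: $n\ge22$.* The average $T_{m+1}$ is the mean of the $m+1$ averages obtained by omitting one sign, and each of these is distributed as $T_m$. By (12) and the triangle inequality, $g_n(k)$ is non-decreasing in $n>k$. By Jensen's inequality, $1/g_n(3)\ge E|S_3|=1/2$, so $g_n(3)\le2$.

Equation (6) gives

$$\varphi(22,2)=1233332,\qquad\varphi(22,4)=935140,\qquad\varphi(25,3)=8525088,$$
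$$\varphi(26,2)=19481372,\qquad\varphi(26,4)=14720228.$$

For $22\le n\le25$ we deduce that

$$g_n(2)+g_n(4)\ge g_{22}(2)+g_{22}(4)>3.942>3.936>2g_{25}(3)\ge2g_n(3),$$

and for $n\ge26$ that

$$g_n(2)+g_n(4)\ge g_{26}(2)+g_{26}(4)>1.722+2.279>4\ge2g_n(3).$$

So $g_n$ is not concave for any $n\ge22$.

(b) For $n\le4$, the model is completely monotone by [12, Prop. 13]. Let $n\ge5$ and suppose that it is 3-monotone. Apply the defining inequality to three distinct subsets of size $k+2$ of a set of size $k+3$. This gives

$$\Delta(k):=g_n(k+3)-3g_n(k+2)+3g_n(k+1)-g_n(k)\le0\qquad(0\le k\le n-3).$$

By symmetry, $\Delta(n-3-k)=-\Delta(k)$, so all these differences vanish. Hence $g_n$ is quadratic, and its values at $0$, $1$ and $n$ force $g_n(k)=k(n-k)/(n-1)$.

On the other hand, (12) gives $1/g_n(2)=(1+E|T_{n-2}|)/2$. Therefore $(n-2)E|T_{n-2}|=1$. But the expected absolute value of a sum of independent uniform signs is non-decreasing in their number, and equals $3/2$ for three signs. This contradicts $n-2\ge3$. □

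**Proof of Proposition 8.** Let $v=P-P_0$. If $\|v\|<\delta$, the ball coincides with $\mathbb P(\mathcal X)$ near $P$. So $P$ is extreme exactly when it is concentrated on one outcome.

Suppose that $\|v\|=\delta$. The point $P$ fails to be extreme exactly when both $P+w$ and $P-w$ lie in the ball for some arbitrarily small non-zero $w\in V$. For small $w$, both are probability measures if and only if $w(x)=0$ whenever $P(\{x\})=0$. Moreover,

$$\|v\pm w\|=\delta\pm\ell_P(w)+\sum_{B:\,v(B)=0}|w(B)|.$$

Hence both lie in the ball if and only if $w\in W_P$ and $\ell_P(w)=0$. Since $W_P=\{0\}$ when $P$ is concentrated on one outcome, the first assertion follows.

Under (1), inequality (8) shows that $P_0+v$ is a strictly positive probability measure for every $v\in V$ with $\|v\|\le\delta$. If $\|v\|=\delta$, then $v\in W_P$ and $\ell_P(v)=\delta\ne0$. So $\ell_P$ is injective on $W_P$ exactly when $W_P=\mathbb Rv$, that is, when $v$ is rigid. Equation (7) follows because a linear function attains its minimum at an extreme point, and $-v$ is rigid whenever $v$ is. □

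**Proof of Theorem 9.** Proposition 8 gives $R_n\le E_n$.

*Upper bound.* Consider the $n$ equations $P(\{x\})=0$, together with the $2^{n-1}-1$ equations $P(B)=P_0(B)$, one for each complementary pair of non-trivial events. At an extreme point $P$ we have $\dim W_P\le1$ by Proposition 8. Since $\dim V=n-1$, the point $P$ satisfies $n-2$ of these equations whose linear parts are independent on $V$.

Such equations define a line in $P_0+V$, and a line contains at most two extreme points of a convex set. Therefore

$$E_n\le2\binom{2^{n-1}+n-1}{n-2}\le2\,\frac{2^{(n-1)(n-2)}}{(n-2)!}\,\big(1+n2^{1-n}\big)^{n-2},$$

and the last factor tends to $1$.

*Lower bound.* Identify $V$ with $\mathbb R^{n-1}$ by dropping the last coordinate. Call an $(n-1)\times(n-2)$ matrix $Y$ with entries in $\{0,1\}$ *good* if it has rank $n-2$ and its columns are the only non-zero $0/1$ vectors in its column space.

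The columns of a good matrix are the indicators of events $B_1,\dots,B_{n-2}\subseteq\{x_1,\dots,x_{n-1}\}$. The equations $v(B_j)=0$ define a line in $V$, whose non-zero vectors are rigid. Since $Y$ is good, the $B_j$ are the only non-empty subsets of $\{x_1,\dots,x_{n-1}\}$ on which these vectors vanish. So the line determines $Y$ up to the order of its columns.

By Lemma 10 below, there are $(1-o(1))2^{(n-1)(n-2)}$ good matrices. Each line contains two vectors of norm one, and hence

$$R_n\ge(2-o(1))\,\frac{2^{(n-1)(n-2)}}{(n-2)!}.\qquad\square$$

## Appendix B. An auxiliary result on random matrices

**Lemma 10.** *A uniformly random $(n-1)\times(n-2)$ matrix with entries in $\{0,1\}$ is good with probability tending to $1$.*

This is a qualitative form, in codimension one, of the problem studied by Odlyzko [14]. A sharper estimate is stated in the preprint of Irmatov [7], and we do not claim the lemma as new. We derive it from the following three published results, so that Theorem 9 does not depend on [7].

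- **(KKS)** [8, Cor. 4]. There is a positive integer $c_0$ with the following property. For $r\le N-c_0$, the span of $r$ independent uniform vectors of $\{-1,1\}^N$ contains a sign vector other than these vectors and their negatives with probability $O(N^3(3/4)^N)$.
- **(RV)** [15, Thm. 1.2]. There are constants $c_1>0$ and $c_2\in(0,1)$ such that, for every $\varepsilon\ge0$, the least singular value of a uniform $N\times N$ sign matrix is at most $\varepsilon N^{-1/2}$ with probability at most $c_1\varepsilon+c_2^N$.
- **(NW)** [13, Thm. 1.1]. Let $U$ be a uniform $N\times(N+1)$ matrix with entries in $\{0,1\}$, and let $\Gamma$ be a finite abelian group. As $N\to\infty$, the probability that $\mathbb Z^N/U\mathbb Z^{N+1}\cong\Gamma$ tends to $\big(|\Gamma|\,|\mathrm{Aut}\,\Gamma|\prod_{j\ge2}\zeta(j)\big)^{-1}$. These limits add up to $1$ [1, Cor. 3.7].

**Proof.** Let $Y$ be the random matrix. Form the $n\times(n-1)$ matrix $M'$ by bordering the matrix $(1-2Y_{ij})$ with a last row and a last column of ones. Multiply each row and each column of $M'$ by an independent uniform sign, and call the result $M$. Every sign matrix arises from exactly one $Y$ and two choices of signs, so $M$ is uniform.

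By (NW) and (RV), the following two properties hold with probability $1-o(1)$:

1. The group $\mathbb Z^{n-2}/Y^{\mathsf T}\mathbb Z^{n-1}$ has finite order $q\le n$. In particular, $Y$ has rank $n-2$.
2. The first $n-1$ rows of $M$ form a matrix with least singular value at least $1/n$. In particular, $M$ has rank $n-1$.

Suppose that both hold and that $Y$ is not good. Then $Yb=y$ for some non-zero $0/1$ vector $y$ that is not a column of $Y$. The vector $b$ must have at least two non-zero coordinates. For each standard basis vector $e_i$, property 1 gives an integer vector $z_i$ with $Y^{\mathsf T}z_i=qe_i$. Thus $qb_i=z_i^{\mathsf T}y$ is an integer.

The vector $a'=(b,1-\sum_jb_j)$ satisfies $M'a'=(1-2y_1,\dots,1-2y_{n-1},1)$. Changing the signs of its coordinates gives a vector $a$ with $Ma\in\{-1,1\}^n$. By property 2, $\|a\|_2\le n\sqrt{n-1}\le n^2$.

Hence $a$ belongs to the deterministic set $\mathcal A$ of vectors in $\bigcup_{q=1}^nq^{-1}\mathbb Z^{n-1}$ that lie in $[-n^2,n^2]^{n-1}$ and have at least two non-zero coordinates. Its size satisfies

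$$|\mathcal A|\le n(2n^3+1)^{n-1}\le(3n^3)^n.$$

For $a\in\mathcal A$, let $\rho(a)$ be the probability that $|\sigma\cdot a|=1$, where $\sigma$ is a uniform sign vector. The rows of $M$ are independent. So the probability that $Ma\in\{-1,1\}^n$ for some $a\in\mathcal A$ with $\rho(a)\le n^{-4}$ is at most $(3n^3)^nn^{-4n}=o(1)$.

It remains to bound the probability of the event $\mathcal E$ that $M$ has rank $n-1$ and $Ma\in\{-1,1\}^n$ for some $a\in\mathcal A$ with $\rho(a)>n^{-4}$. On $\mathcal E$, choose such an $a$ as a function of $M$. Append $c_0$ independent uniform sign rows to $M$, obtaining $\widetilde M$. Given $M$, the vector $\widetilde Ma$ is a sign vector with probability $\rho(a)^{c_0}\ge n^{-4c_0}$. It is not a column of $\widetilde M$ or the negative of one, because the columns are linearly independent and $a$ has at least two non-zero coordinates.

Applying (KKS) with $N=n+c_0$ and $r=n-1$, we obtain

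$$n^{-4c_0}\Pr(\mathcal E)=O\big(n^3(3/4)^n\big).$$

So $\Pr(\mathcal E)\to0$, and $Y$ is good with probability $1-o(1)$. □
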